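# Limits of Oracle Tuning in Slab Regression with Oblique Slabs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Generalized slab regression penalizes several linear forms of the regression parameter, with one tuning constant for each. When these forms are the eigenvectors of the Gram matrix, the optimal constants depend only on the slab widths, and the oracle risk can be matched within a factor of order $\log d$, where $d$ is the number of coefficients. We study other linearly independent slab directions, under Gaussian errors with known variance. The criterion is prediction risk, which is the mean squared error for orthonormal designs. Using Reed–Muller codes, we construct slabs for which every estimator loses a factor $\exp(c\sqrt{\log d})$ against an oracle that knows only the widths and is judged by its worst case over all parameters within them. Thus no polylogarithmic oracle inequality holds for all slab directions. For the stronger oracle that knows the whole parameter, we determine the unavoidable loss for each design and each linearly independent slab system, up to logarithmic factors. It equals the largest factor by which this oracle beats ideal subset selection.

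*Keywords and phrases:* Slab regression; Generalized ridge regression; Oracle inequality; Adaptive minimax estimation.

*JEL classification:* C13, C51, C52

## 1 Introduction

Shrinkage estimators are often built in two steps. The risk is first minimized as if the parameter were known, which gives an *oracle*, and the unknown quantities are then estimated. Asimit et al. (2025) take this route for *Generalized Slab Regression (GSR)*, which penalizes the squares of linear forms $\mathbf u_l^T\boldsymbol\beta$. If the $\mathbf u_l$ are eigenvectors of $\mathbf X^T\mathbf X$, their Theorem 7 gives the optimal penalties

$$\mu_l^*=\sigma^2/(\mathbf u_l^T\boldsymbol\beta)^2. \tag{1.1}$$

They remark that other directions could be used, and that the coordinate directions give the generalized ridge regression of Hoerl and Kennard (1970). We call a system of non-eigenvector slabs *oblique*, and ask how close any estimator can come to the resulting oracle.

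Rule (1.1) has two readings. It is the best choice at $\boldsymbol\beta$ itself, and it is the minimax choice over the box cut out by slabs of half-widths $|\mathbf u_l^T\boldsymbol\beta|$. For oblique slabs these readings give different benchmarks, the *pointwise oracle* and the *width oracle*. The width oracle is weaker, because it cannot exploit the signs or exact values of the linear forms.

Our contributions are two-fold. Both concern prediction risk, Gaussian errors with known variance and linearly independent slabs. *First*, even the width oracle cannot always be matched within a polylogarithmic factor. Its worst-case price lies between $\exp(c\sqrt{\log d})$ and $12\sqrt d\log d$ for large $d$; we do not close this gap. *Second*, we find the price of the pointwise oracle for each individual design and slab system, up to logarithmic factors. A single estimator, which averages restricted least squares fits and tunes no penalty, is nearly optimal in all these problems.

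### 1.1 Literature Review

For eigenvector slabs the boxes are hyperrectangles in a Gaussian sequence model. Their minimax risk was studied by Donoho, Liu and MacGibbon (1990). Donoho and Johnstone (1994) showed that thresholding matches the corresponding oracle within a factor of order $\log d$, and that this order is optimal. For the best subset oracle, a logarithmic factor suffices under every design (Foster and George, 1994; Leung and Barron, 2006). For a *known* oblique box, linear estimators are minimax up to logarithmic factors (Juditsky and Nemirovski, 2018). These results might suggest that unknown oblique boxes also cost only logarithms. Theorem 1 shows that they can cost more.

Tuning one quadratic penalty is almost free (Kneip, 1994), and choosing among finitely many penalty matrices adds a term logarithmic in their number (Bellec and Yang, 2019). The bounds of Feng and Simon (2019) allow several simultaneous penalties, with a remainder that grows with their number. The closest negative result that we know is due to Devroye and Lugosi (2000), who proved that the best variable bandwidth in density estimation cannot be mimicked within a constant factor. Wang, Du and Shen (2013) observed that a locally varying spline penalty can cancel the leading bias, and Lemma 3 uses the same cancellation.

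Our proofs borrow three further ideas. A generalized ridge fit is an average of restricted least squares fits (Leamer and Chamberlain, 1976). Nearly least favourable Gaussian priors can be obtained from a convex program (Juditsky and Nemirovski, 2018). Finally, our example encodes a polynomial by its restrictions to lines, as in low-degree testing (Rubinfeld and Sudan, 1996), and uses the pairwise independence of points on a random line (Chor and Goldreich, 1989).

Section 2 states the main results, Section 3 gives two examples and Section 4 concludes. Proofs are in Appendix I.

## 2 Main Results

We define the oracles in Section 2.1, and treat the width and pointwise oracles in Sections 2.2 and 2.3. Throughout, $d=p+1$ is the number of coefficients and $\|\cdot\|$ is the Euclidean norm.

**Assumption 2.1.** *We observe $\mathbf y=\mathbf X\boldsymbol\beta+\boldsymbol\epsilon$, where $\mathbf X\in\mathbb R^{n\times d}$ is fixed, $d\ge3$, $\Sigma:=\mathbf X^T\mathbf X\succ0$, and $\boldsymbol\epsilon\sim N(\mathbf 0,\sigma^2I_n)$ with $\sigma$ known. The slab directions $\mathbf u_1,\dots,\mathbf u_m\in\mathbb R^d$ are linearly independent.*

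The risk of an estimator $\delta$ is

$$R(\boldsymbol\beta,\delta):=\sigma^{-2}\,\mathbb E\|\mathbf X(\delta-\boldsymbol\beta)\|^2 .$$

Ordinary least squares has risk $d$. If $\Sigma=I$, then $\sigma^2R$ is the *Mean Squared Error (MSE)* used by Asimit et al. (2025). Our lower bounds remain valid in their larger model, where the error distribution and its variance are unknown.

### 2.1 Three Oracles

For $\boldsymbol\mu\in[0,\infty)^m$, the GSR estimator is

$$\widehat{\boldsymbol\beta}(\boldsymbol\mu):=\Big(\Sigma+\sum_{l=1}^m\mu_l\mathbf u_l\mathbf u_l^T\Big)^{-1}\mathbf X^T\mathbf y .$$

For $J\subseteq\{1,\dots,m\}$, let $\widehat{\boldsymbol\beta}_J$ be the least squares estimator under the restrictions $\mathbf u_l^T\boldsymbol\beta=0$, $l\in J$. The smallest intersection of symmetric slabs that contains $\boldsymbol\beta$ is the box

$$\mathcal B(\boldsymbol\beta):=\{\boldsymbol\beta':|\mathbf u_l^T\boldsymbol\beta'|\le|\mathbf u_l^T\boldsymbol\beta|\text{ for all }l\}.$$

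The pointwise, width and subset oracle risks are

$$M(\boldsymbol\beta):=\inf_{\boldsymbol\mu}R\big(\boldsymbol\beta,\widehat{\boldsymbol\beta}(\boldsymbol\mu)\big),\qquad
W(\boldsymbol\beta):=\inf_{\boldsymbol\mu}\sup_{\boldsymbol\beta'\in\mathcal B(\boldsymbol\beta)}R\big(\boldsymbol\beta',\widehat{\boldsymbol\beta}(\boldsymbol\mu)\big),\qquad
S(\boldsymbol\beta):=\min_JR(\boldsymbol\beta,\widehat{\boldsymbol\beta}_J).$$

Clearly $M\le W\le d$. Also $M\le S$, since each $\widehat{\boldsymbol\beta}_J$ is a limit of GSR estimators. Following Donoho and Johnstone (1994), the *price* of an oracle $O$ is

$$\Pi(O):=\inf_\delta\sup_{\boldsymbol\beta}\frac{R(\boldsymbol\beta,\delta)}{1+O(\boldsymbol\beta)},$$

where the infimum runs over all estimators. For a full set of eigenvector slabs, $M=W\le S\le2M$, and all three prices are of order $\log d$.

Let $\widehat{\boldsymbol\beta}^{EW}$ be the average of the $\widehat{\boldsymbol\beta}_J$ with exponential weights proportional to

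$$d^{|J|}\exp\big\{|J|/2-\|\mathbf y-\mathbf X\widehat{\boldsymbol\beta}_J\|^2/(4\sigma^2)\big\}.$$

As explained in Appendix I.1, the inequality of Leung and Barron (2006) gives

$$R(\boldsymbol\beta,\widehat{\boldsymbol\beta}^{EW})\le5(\log d)\big(1+S(\boldsymbol\beta)\big) \tag{2.1}$$

under Assumption 2.1.

### 2.2 The Width Oracle

**Theorem 1.** *Let Assumption 2.1 hold.*

*i) For every $d\ge2^{30}$ and every design with $d$ columns, there are $d$ linearly independent slab directions and a finite set $\mathcal F\subset\mathbb R^d$ such that*

$$\max_{\boldsymbol\beta\in\mathcal F}W(\boldsymbol\beta)\le3
\qquad\text{and}\qquad
\inf_\delta\max_{\boldsymbol\beta\in\mathcal F}R(\boldsymbol\beta,\delta)\ge\frac1{32}\,2^{\sqrt{(\log_2d)/3}}. \tag{2.2}$$

*Hence $\Pi(W)\ge2^{\sqrt{(\log_2d)/3}}/128$ for these slabs. For each such $d$, there is also a design for which (2.2) holds with the coordinate slabs, that is, for generalized ridge regression.*

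*ii) For every design and all linearly independent slabs, $S\le2\sqrt{\pi dW}$ and $\Pi(W)\le12\sqrt d\log d$.*

The lower bound in (2.2) eventually exceeds every power of $\log d$. With $\Sigma=I$, it is a statement about MSE. It applies to plug-in rules, to cross-validation and to estimators outside the GSR family.

The minimax risk over $\mathcal B(\boldsymbol\beta)$ is at most $W(\boldsymbol\beta)$. Part i) therefore also has a consequence that does not involve GSR: for some designs, no estimator is minimax in prediction risk within a polylogarithmic factor over all coefficient boxes $\{|\beta_j|\le b_j,\ 1\le j\le d\}$ simultaneously. The adaptivity of thresholding over hyperrectangles does not extend to arbitrary designs.

### 2.3 The Pointwise Oracle

Define the largest advantage of the pointwise oracle over the subset oracle as

$$\Gamma:=\sup_{\boldsymbol\beta}\frac{1+S(\boldsymbol\beta)}{1+M(\boldsymbol\beta)}.$$

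This number depends only on $\Sigma$ and the slab directions. It compares two explicit risk formulas, and no data-driven rule enters its definition.

**Theorem 2.** *Let Assumption 2.1 hold.*

*i) Let $\varphi:[0,\infty)\to[0,\infty)$ be concave and non-decreasing. If some estimator satisfies $R(\boldsymbol\beta,\delta)\le\varphi(M(\boldsymbol\beta))$ for all $\boldsymbol\beta$, then*

$$S(\boldsymbol\beta)\le4+M(\boldsymbol\beta)+60(\log d)^{3/2}\,\varphi\big(1+M(\boldsymbol\beta)\big)\quad\text{for all }\boldsymbol\beta. \tag{2.3}$$

*ii) The price of the pointwise oracle satisfies*

$$\frac{\Gamma}{130(\log d)^{3/2}}\le\Pi(M)\le\sup_{\boldsymbol\beta}\frac{R(\boldsymbol\beta,\widehat{\boldsymbol\beta}^{EW})}{1+M(\boldsymbol\beta)}\le5\,\Gamma\log d. \tag{2.4}$$

Part i) covers oracle inequalities with any multiplicative constant and any additive remainder. By (2.1), $\widehat{\boldsymbol\beta}^{EW}$ inherits each of them up to logarithmic factors.

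Part ii) gives a dichotomy. Along any sequence of designs and slab systems, the pointwise oracle can be matched within a polylogarithmic factor if and only if it beats ideal subset selection by at most a polylogarithmic factor. If the slabs give the oracle a polynomial advantage at some parameter, then every estimator misses that oracle by essentially the same factor at some parameter.

The factor $\log d$ on the right of (2.4) is necessary, as eigenvector slabs show. We do not claim that the power $3/2$ on the left is sharp.

## 3 Examples

The *first* example has blocks of correlated covariates, as in genetic data. It shows that $\Gamma$ can have any order between $1$ and $d$, even when the condition number of $\Sigma$ is arbitrarily large.

**Proposition 1.** *Let Assumption 2.1 hold with the $d$ coordinate slabs, and let $\Sigma$ be block diagonal with blocks of size at most $N$. Then $\Gamma\le N+1$. If one block is $I_N+\alpha^2\mathbf 1\mathbf 1^T$ with $\alpha^2\ge4N$, then also $\Gamma\ge(N+1)/3$.*

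In the latter case, Theorem 2 gives $\Pi(M)=N$ up to logarithmic factors in $d$. Taking $N=d$ and using Theorem 1 ii), the prices of the two slab oracles can differ by a power of $d$.

The *second* example explains why the slabs are assumed independent. Take $\Sigma=I$, $\sigma=1$ and the $2(d-1)$ directions $\mathbf e_1\pm\mathbf e_i$, $i\ge2$. At any $\boldsymbol\beta\in\{-1,1\}^d$, the slabs of width zero intersect in a line, so all three oracle risks are at most $1$. The Bayes risk for independent random signs is a constant multiple of $d$. Hence (2.1) and Theorem 1 ii) fail for dependent slabs.

## 4 Conclusions

The logarithmic guarantee available for eigenvector slabs does not extend to all linearly independent slabs, under either reading of rule (1.1). For the pointwise oracle, the price in each problem is its advantage over subset selection, up to logarithmic factors. For the width oracle, the price can exceed every power of $\log d$, and whether it can reach a power of $d$ remains open. Our upper bounds assume Gaussian errors with known variance, and we make no claim that $\widehat{\boldsymbol\beta}^{EW}$ can be computed efficiently.

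# Supplementary Material

## I Proofs

### I.1 Canonical Form and Proof of (2.1)

Put $\theta=\Sigma^{1/2}\boldsymbol\beta/\sigma$ and $a_l=\Sigma^{-1/2}\mathbf u_l$, so that $\mathbf u_l^T\boldsymbol\beta=\sigma a_l^T\theta$. The statistic $z=\Sigma^{-1/2}\mathbf X^T\mathbf y/\sigma\sim N(\theta,I_d)$ is sufficient, and the loss becomes squared Euclidean loss for $\theta$. Define

$$K_\mu:=\sum_l\mu_la_la_l^T,\qquad H_\mu:=(I+K_\mu)^{-1},$$

and let $P_J$ be the orthogonal projection onto $\{a_l:l\in J\}^\perp$. The GSR and restricted estimators become $H_\mu z$ and $P_Jz$, with risks

$$\rho(\theta,\mu):=\|(I-H_\mu)\theta\|^2+\operatorname{Tr}H_\mu^2
\qquad\text{and}\qquad
\theta^T(I-P_J)\theta+\operatorname{Tr}P_J .$$

We regard $M$, $W$ and $S$ as functions of $\theta$. These functions and their prices depend only on $a_1,\dots,a_m$.

Leung and Barron (2006) prove the following for orthogonal projections $P_J$ and prior probabilities $\pi_J$. The average of the $P_Jz$ with weights proportional to $\pi_J\exp\{-(\|z-P_Jz\|^2+2\operatorname{Tr}P_J)/4\}$ has risk at most

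$$\min_J\big\{\|\theta-P_J\theta\|^2+\operatorname{Tr}P_J+4\log(1/\pi_J)\big\}.$$

Linear independence gives $\operatorname{Tr}P_J=d-|J|$. The choice $\pi_J=(1+1/d)^{-m}d^{|J|-m}$ yields $\widehat{\boldsymbol\beta}^{EW}$ and satisfies $\log(1/\pi_J)\le1+(\operatorname{Tr}P_J)\log d$. The risk is therefore at most $4+(1+4\log d)S$, which implies (2.1) because $\log d\ge1$. ∎

### I.2 Proof of Theorem 1

We first prove part i), taking $\sigma=1$ without loss of generality. Let $k\ge3$ be the largest integer with $k(3k+1)\le\log_2d$. Put $q=2^k$ and $s=q^{2k}$. Since $3(k+2)^2\ge(k+1)(3k+4)>\log_2d$,

$$q\ge\tfrac14\,2^{\sqrt{(\log_2d)/3}}. \tag{I.1}$$

*Step 1: many tight clusters with separated means.* Let $\mathbb F$ be the field with $q$ elements, and let $\mathcal P$ be the set of polynomials over $\mathbb F$ in $k$ variables of total degree at most $k$. For $k\ge3$ we have $\binom{2k}k\ge\frac52\,2^k$ and $\log q\ge2$, so

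$$\log|\mathcal P|=\binom{2k}{k}\log q\ge5q. \tag{I.2}$$

Let $\mathcal I$ be the set of triples $(x,x',g)$, where $x,x'\in\mathbb F^k$ and $g$ is a univariate polynomial of degree at most $k$. Then $|\mathcal I|=q^{3k+1}\le d$, and we identify $\mathcal I$ with a subset of $\{1,\dots,d\}$. In the real Euclidean space with orthonormal basis $\{e_{\omega,c}:\omega\in\mathbb F^k,\ c\in\mathbb F\}$, define

$$v_{(x,x',g)}:=q^{k/2-1}\sum_{t\in\mathbb F}e_{x+tx',\,g(t)}.$$

For $F\in\mathcal P$, let $\mathcal I_F$ consist of the $s$ triples in which $g$ is the polynomial $t\mapsto F(x+tx')$, and put

$$\bar v_F:=q^{-k/2}\sum_{\omega\in\mathbb F^k}e_{\omega,F(\omega)}.$$

Then $\|\bar v_F\|=1$ and $v_j^T\bar v_F=1$ for every $j\in\mathcal I_F$.

Let $j$ be uniform on $\mathcal I_F$. Then $x$ and $x'$ are independent and uniform, so the $q$ points $x+tx'$ are uniform and pairwise independent. Consequently $\mathbb Ev_j=\bar v_F$, and for every vector $\psi$,

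$$\operatorname{Var}(\psi^Tv_j)\le q^{k-2}\cdot q\cdot q^{-k}\sum_\omega\psi_{\omega,F(\omega)}^2\le\|\psi\|^2/q. \tag{I.3}$$

For distinct $F,G\in\mathcal P$, the inner product $\bar v_F^T\bar v_G$ is the fraction of points at which $F$ and $G$ agree. By the Schwartz–Zippel lemma this is at most $k/q\le1/2$. Hence

$$1\le\|\bar v_F-\bar v_G\|^2\le2. \tag{I.4}$$

*Step 2: the design.* Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis of $\mathbb R^d$. The $j$th column of $\mathbf X$ is the concatenation $(s^2,v_j,\mathbf e_j)$ if $j\in\mathcal I$, and $(0,0,\mathbf e_j)$ otherwise. Thus $\Sigma\succeq I$. Use the coordinate slabs and the parameters

$$\boldsymbol\beta^F:=\frac{\sqrt q}{s}\,\mathbf 1_{\mathcal I_F},\qquad\mathcal F:=\{\boldsymbol\beta^F:F\in\mathcal P\}.$$

*Step 3: the oracle risk.* Fix $F$, and let $V$ have columns $v_j$, $j\in\mathcal I_F$. The corresponding principal submatrix of $\Sigma$ is

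$$\Sigma_F=s^4\mathbf 1\mathbf 1^T+V^TV+I_s.$$

Since $V^TV\mathbf 1=sV^T\bar v_F=s\mathbf 1$, the vector $\mathbf 1$ is an eigenvector of $\Sigma_F$ with eigenvalue $\lambda_1\ge s^5$. For $\gamma\perp\mathbf 1$, the Cauchy–Schwarz inequality and (I.3) give

$$\psi^TV\gamma=\sum_j\gamma_j\,\psi^T(v_j-\bar v_F)\le\sqrt{s/q}\,\|\gamma\|\,\|\psi\|.$$

The other eigenvalues therefore satisfy $\lambda_i\le s/q+1\le s$.

Every $\boldsymbol\beta'\in\mathcal B(\boldsymbol\beta^F)$ is supported on $\mathcal I_F$ and has $\|\boldsymbol\beta'\|^2\le q/s$. Set $\mu_j=s^2$ on $\mathcal I_F$, and let the other penalties tend to infinity. The GSR risk converges, uniformly on this compact box, to the risk of ridge regression on the columns in $\mathcal I_F$. If $c_i$ are the coordinates of $\boldsymbol\beta'$ in an orthonormal eigenbasis of $\Sigma_F$, that risk is

$$\sum_{i=1}^s\frac{\lambda_is^4}{(\lambda_i+s^2)^2}\,c_i^2+\sum_{i=1}^s\frac{\lambda_i^2}{(\lambda_i+s^2)^2}.$$

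The coefficient of $c_1^2$ is at most $s^4/\lambda_1\le1$, and that of each other $c_i^2$ is at most $\lambda_i\le s/q+1$. The first sum is thus at most $1+q/s$. The second is at most $1+s\cdot s^2/s^4=1+1/s$. Hence $W(\boldsymbol\beta^F)\le3$.

*Step 4: the risk of any estimator.* We have $\mathbf X\boldsymbol\beta^F=\sqrt q\,(s^2,\bar v_F,\mathbf 1_{\mathcal I_F}/s)$, whose first coordinate does not depend on $F$. By (I.4),

$$q\le\|\mathbf X(\boldsymbol\beta^F-\boldsymbol\beta^G)\|^2\le q(2+2/s)\le3q\qquad(F\ne G).$$

All pairwise Kullback–Leibler divergences are therefore at most $3q/2$. By Fano's inequality and (I.2), every rule for identifying a uniformly chosen $F$ errs with probability at least

$$1-\frac{3q/2+\log2}{5q}\ge\frac12 .$$

Apply this to the rule that selects the $\mathbf X\boldsymbol\beta^F$ nearest to $\mathbf X\delta$. Whenever it errs, the loss of $\delta$ is at least $q/4$. So $\max_{\mathcal F}R(\cdot,\delta)\ge q/8$, and (I.1) gives (2.2).

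This proves the claim for coordinate slabs. For any other design, with Gram matrix $\widetilde\Sigma$, the directions $\widetilde\Sigma^{1/2}\Sigma^{-1/2}\mathbf e_l$ give the same canonical vectors $a_l$, and hence the same problem. Part i) follows.

We now prove part ii). Fix $\mu$, and let $w_\mu(\theta)$ be the supremum of $\rho(\cdot,\mu)$ over the box of $\theta$. Suppose first that every $b_l:=a_l^T\theta$ is non-zero. Apply Lemma 2 with $f=\theta$, obtaining a matrix $L$ with eigenvalues $h_i\in(0,1]$.

Because $I-H_\mu=H_\mu K_\mu$, the squared bias at a point $\theta'$ can be written as $\tau^TQ\tau$, where $Q\succeq0$ and $\tau_l=a_l^T\theta'/b_l$. By linear independence, $\tau$ ranges over all of $[-1,1]^m$ as $\theta'$ ranges over the box. The theorem of Nesterov (1998) states that

$$\operatorname{Tr}(QC)\le\frac\pi2\max_{\tau\in[-1,1]^m}\tau^TQ\tau
\qquad\text{if }Q,C\succeq0\text{ and all }C_{ll}\le1.$$

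Under the prior $\theta'\sim N(0,L^2)$, Lemma 2 a) shows that the covariance of $\tau$ is such a matrix $C$. The average risk of $H_\mu z$ is thus at most $(\pi/2)w_\mu(\theta)$. It is also at least the Bayes risk, which is $\sum_ih_i^2/(1+h_i^2)\ge\frac12\operatorname{Tr}L^2$. By Lemma 2 b),

$$S(\theta)\le2\operatorname{Tr}L\le2\sqrt{d\operatorname{Tr}L^2}\le2\sqrt{\pi d\,w_\mu(\theta)}.$$

Both $S$ and $w_\mu$ are continuous, being respectively a minimum and a maximum of finitely many quadratic functions of $\theta$. The inequality therefore extends to all $\theta$. Taking the infimum over $\mu$ gives $S\le2\sqrt{\pi dW}$.

Finally, $1+S\le(1+\sqrt{\pi d})(1+W)$ and $5(1+\sqrt{\pi d})\le12\sqrt d$ for $d\ge3$. Now (2.1) completes the proof. ∎

### I.3 Proof of Theorem 2

We first prove part i). Fix $\mu$ and $\theta$, and write

$$f=H_\mu\theta,\qquad b_l=a_l^Tf,\qquad\rho=\rho(\theta,\mu).$$

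It suffices to show that

$$S(\theta)\le4+\rho+60(\log d)^{3/2}\varphi(1+\rho), \tag{I.5}$$

because $\varphi$ is continuous on $[1,\infty)$ and we may then take the infimum over $\mu$. For fixed $\mu$, both sides of (I.5) are continuous in $\theta$. As $H_\mu$ is invertible, we may assume that every $b_l$ is non-zero.

Let $L$ be the matrix that Lemma 2 assigns to $f$, with eigenvalues $h_i$. Put $\kappa=4\sqrt{\log d}$. For $t\ge1$, consider the Gaussian prior

$$\vartheta=t(\kappa f+L\xi),\qquad\xi\sim N(0,I_d).$$

By Lemma 2 a), $a_l^TL\xi$ has variance at most $b_l^2$. The bound $\mathbb P(|N(0,1)|>x)\le e^{-x^2/2}$ and a union bound show that, with probability at least $1-1/d$,

$$|a_l^TL\xi|\le\kappa|b_l|/2\quad\text{for all }l.$$

On this event, Lemma 3 applies with $\tilde f=f+L\xi/\kappa$ and $T=t\kappa$, and gives $M(\vartheta)\le9t\sqrt{\log d}\,\rho$. Off this event, $M(\vartheta)\le d$. Therefore

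$$\mathbb EM(\vartheta)\le1+9t\sqrt{\log d}\,\rho\le9t\sqrt{\log d}\,(1+\rho).$$

The Bayes risk of this prior is at most the average risk of $\delta$, and hence at most $\mathbb E\varphi(M(\vartheta))$. Use Jensen's inequality and the bound $\varphi(cx)\le c\varphi(x)$, valid for $c\ge1$, to obtain

$$\sum_{i=1}^d\frac{t^2h_i^2}{1+t^2h_i^2}\le9t\sqrt{\log d}\,\varphi(1+\rho).$$

Divide by $t^2$ and integrate over $1\le t\le d$:

$$\sum_{i=1}^dh_i\big(\arctan(dh_i)-\arctan h_i\big)\le9(\log d)^{3/2}\varphi(1+\rho).$$

All terms on the left are non-negative. If $h_i\ge2/d$, the bracket is at least $\arctan2-\pi/4>0.3$. The remaining $h_i$ sum to at most $2$. Hence

$$\operatorname{Tr}L\le2+30(\log d)^{3/2}\varphi(1+\rho).$$

Since $\|\theta-f\|^2\le\rho$, Lemma 2 b) gives (I.5).

We now prove part ii). The two upper bounds follow from the definitions and (2.1). For the lower bound, the minimax risk over $\mathbb R^d$ is $d$ and $M\le d$, so $\Pi(M)\ge d/(d+1)\ge1/2$. For any $A>\Pi(M)$, part i) applies with $\varphi(x)=A(1+x)$ and gives

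$$1+S\le\big(5+120A(\log d)^{3/2}\big)(1+M)\le130A(\log d)^{3/2}(1+M).$$

Letting $A$ decrease to $\Pi(M)$ completes the proof. ∎

### I.4 Proof of Proposition 1

Both $M$ and $S$ are additive over blocks. Consider one block with canonical parameter $\theta\ne0$, and put $x=\|\theta\|^2$. For any matrix $H$, with $c=\theta^TH\theta/x$, the risk of $Hz$ is at least $(1-c)^2x+c^2\ge x/(1+x)$. Imposing all restrictions or none shows that, within the block,

$$S\le\min(x,N)\le(N+1)\frac{x}{1+x}\le(N+1)M.$$

Blocks with $\theta=0$ contribute nothing, so $\Gamma\le N+1$.

For the lower bound, take $\sigma=1$, $\boldsymbol\beta=\mathbf 1$ on the specified block and $\boldsymbol\beta=\mathbf 0$ elsewhere. The block dominates $I_N$. Each coordinate set to zero thus costs at least $1$ in squared bias, and each fitted coordinate costs $1$ in variance, so $S\ge N$.

The vector $\mathbf 1$ is an eigenvector of the block with eigenvalue $1+N\alpha^2$, and all other eigenvalues equal $1$. The common penalty $\mu=\sqrt{2N}$ has squared bias at most $\mu^2/\alpha^2\le1/2$ and variance at most $1+N/\mu^2=3/2$. Hence $M\le2$ and $\Gamma\ge(N+1)/3$. ∎

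### I.5 Ancillary Results

The first lemma is a form of the identity of Leamer and Chamberlain (1976). We include a proof for completeness.

**Lemma 1.** *For every $\nu\in[0,\infty)^m$, $H_\nu$ is a convex combination of the $P_J$. Consequently, for all $\theta,f\in\mathbb R^d$,*

$$S(\theta)\le\|\theta-f\|^2+f^TK_\nu f+\operatorname{Tr}H_\nu .$$

*Proof.* Let $D_J$ be the Gram determinant of the vectors $\sqrt{\nu_l}\,a_l$, $l\in J$, with $D_\emptyset=1$. Appending a vector $x$ to this family gives the Gram determinant $D_J\|P_Jx\|^2$. Expansion in principal minors yields

$$\det(I+K_\nu)=\sum_JD_J,\qquad\det(I+K_\nu+xx^T)=\sum_JD_J(1+x^TP_Jx).$$

The second determinant also equals $\det(I+K_\nu)(1+x^TH_\nu x)$. Hence $H_\nu=\sum_JD_JP_J/\sum_JD_J$.

Averaging the risks of the $P_Jz$ with these weights gives $S(\theta)\le\theta^T(I-H_\nu)\theta+\operatorname{Tr}H_\nu$. It remains to note that $\theta^T(I-H_\nu)\theta=\min_f\{\|\theta-f\|^2+f^TK_\nu f\}$. ∎

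**Lemma 2.** *Let $f\in\mathbb R^d$ have $b_l:=a_l^Tf\ne0$ for all $l$. There is a symmetric matrix $L$ with eigenvalues in $(0,1]$ such that*

*a) $\|La_l\|\le|b_l|$ for all $l$;*

*b) $S(\theta)\le\|\theta-f\|^2+2\operatorname{Tr}L$ for all $\theta$.*

*Proof.* The function $\Phi(\nu)=\sum_l\nu_lb_l^2+\operatorname{Tr}H_\nu$ is smooth and coercive on $[0,\infty)^m$. Let $\nu$ be a minimizer and put $L=H_\nu$. The first-order conditions are

$$\frac{\partial\Phi}{\partial\nu_l}=b_l^2-\|La_l\|^2\ge0,\qquad\text{with equality if }\nu_l>0.$$

This proves a). It also gives

$$f^TK_\nu f=\sum_l\nu_l\|La_l\|^2=\operatorname{Tr}(K_\nu L^2)=\operatorname{Tr}(L-L^2)\le\operatorname{Tr}L,$$

so b) follows from Lemma 1. ∎

**Lemma 3.** *Let $f=H_\mu\theta$ have $a_l^Tf\ne0$ for all $l$. If $T\ge1$ and $1/2\le a_l^T\tilde f/a_l^Tf\le3/2$ for all $l$, then*

$$M(T\tilde f)\le\tfrac94\,T\,\rho(\theta,\mu).$$

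*Proof.* Let $r=(I-H_\mu)\theta=K_\mu f$, and define the non-negative penalties

$$\tilde\mu_l=\frac{\mu_l\,a_l^Tf}{\sqrt T\,a_l^T\tilde f}.$$

Then $K_{\tilde\mu}(T\tilde f)=\sqrt T\,r$. Hence $(I-H_{\tilde\mu})T\tilde f=\sqrt T\,H_{\tilde\mu}r$, whose squared norm is at most $T\|r\|^2$.

Put $c=\frac32\sqrt T\ge1$. Since $\tilde\mu_l\ge\mu_l/c$, we have $I+K_{\tilde\mu}\succeq(I+K_\mu)/c$. By Weyl's monotonicity theorem, each ordered eigenvalue of $H_{\tilde\mu}$ is at most $c$ times the corresponding eigenvalue of $H_\mu$. Thus $\operatorname{Tr}H_{\tilde\mu}^2\le\frac94T\operatorname{Tr}H_\mu^2$. Adding the bias and variance bounds completes the proof. ∎
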